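\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{myalgorithm}[Theorem]{Algorithm}

\newcommand{\F}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\s}{\mathbf s}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dis}{\mathrm{DIS}}

\title{The Star Number Characterizes Exponential Savings\\ in Distributed Agnostic Learning}
\author{Claude}
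\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several players hold parts of an arbitrary labeled sample and want a classifier that makes no more mistakes than the best one in a given class. We show that polylogarithmic communication suffices if and only if the class has a finite star number. This answers a question of Filmus, Mehalel and Moran, and it gives an exponential improvement already for thresholds. For a class on a finite domain, we bound the communication from above and from below in terms of the star number and the factorization norm $\gamma_2$.
\end{abstract}

\section{Introduction}

In \emph{distributed learning}, a sample of $m$ labeled examples from a domain of size $n$ is split adversarially among $k$ players. They have to agree on a classifier making at most $\OPT$ mistakes, where $\OPT$ is the number of mistakes of the best classifier in a class $\Hc$. The output need not belong to $\Hc$. One example takes about $\log n$ bits, so a protocol is called \emph{efficient} if its communication is polynomial in $k$, $\log n$ and $\log m$. When $\OPT=0$, boosting gives an efficient protocol for every VC class \citep{BBFM12,DPSV12}.

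Much less is known for noisy samples. The main facts are the following.
\begin{enumerate}
\item (\emph{Approximation}) Efficient protocols exist if $C\cdot\OPT$ mistakes are allowed for a suitable constant $C>1$ \citep{BBFM12,CBC16}.
\item (\emph{Small noise}) At most $\OPT$ mistakes can be guaranteed with communication linear in $\OPT$ \citep{FMM22}. This is efficient under the promise that $\OPT$ is polylogarithmic.
\item (\emph{Arbitrary noise}) Without a promise, the class of singletons requires $\Omega(n)$ bits, although its VC dimension is one \citep{KLMY19,FMM22}.
\end{enumerate}
\citet[Section 6]{FMM22} note that finite classes need no promise, and they ask: ``\emph{Is there a natural characterization of those classes which are learnable without any promise on OPT? Are there infinite classes with this property?}''

We answer both questions with an idea from active learning. \citet{PZ21} let the learner abstain at a price slightly below that of a random guess, and they prove a dichotomy. If the nearly optimal classifiers disagree a lot, then abstaining where two of them disagree beats the whole class. Otherwise the candidates are cheap to compare. The learner can tell from the data which case occurs. Our problem has no reject option, but we show that a discount on abstention can be \emph{earned}, by guessing on the disagreement set with the help of a few random measurements.

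\begin{Example}\label{ex:thr}
Consider the thresholds $x\mapsto\Ind[x\le j]$, $0\le j\le n$, on $\{1,\dots,n\}$. Two players hold subsets of $\{1,\dots,n/2\}$. For each element $i$ of her set, a player has the examples $(2i-1,1)$ and $(2i,0)$. Some threshold makes two mistakes fewer than the zero classifier exactly when the sets intersect. Finding the best threshold therefore solves set disjointness and takes $\Omega(n)$ bits. However, the indicator of the odd points is at least as good as every threshold, and it requires no communication. The fluctuations that hide the best threshold are what allows an improper classifier to beat it.
\end{Example}

Our main result shows that every sample can be exploited in this way, provided that the \emph{star number} of \citet{HY15} is finite. The definitions are collected in Section~\ref{sec:setup}.

\begin{Theorem}[A simplified statement]
A class $\Hc$ is efficiently learnable without a promise on $\OPT$ if and only if its star number $\s$ is finite. In that case $O_{\s}(k\log^4(nm))$ bits suffice. Otherwise, $\Omega(n)$ bits are necessary on some domain of each size $n$.
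\end{Theorem}

Theorem~\ref{thm:char} is the full version. Thresholds have $\s=2$, so an infinite class with the required property exists. To our knowledge, the best previous bound for thresholds was $k\min\{n,\OPT\}$, up to logarithmic factors.

The constant above grows exponentially with $\s$, and this turns out to be unavoidable. The star number alone therefore does not describe the cost of a given finite class, which leads to a second question.

\begin{tcolorbox}
Which parameters of a class on a finite domain govern the communication needed to learn it under arbitrary noise?
\end{tcolorbox}

The missing parameter is the factorization norm $\gamma$ of the matrix whose rows are the classifiers.

\begin{Theorem}[An informal statement]
For every class $\F$ on a finite domain, $\Omega(\s+\gamma)$ bits are necessary. Up to factors logarithmic in $n$, $m$ and $|\F|$, $O(k\s\gamma)$ bits are sufficient.
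\end{Theorem}

The two halves are Theorems~\ref{thm:lower} and~\ref{thm:upper}. For a fixed number of players they leave an at most quadratic gap, which we do not close.

\subsection{Our contributions}
\begin{itemize}
\item Section~\ref{sec:upper} gives the protocol and the dichotomy behind it.
\item Section~\ref{sec:lower} gives a lower bound for every class, valid for randomized and improper protocols.
\item Section~\ref{sec:char} shows that $\gamma=O_{\s}(\log n)$ and deduces the characterization, for both the empirical and the population risk.
\end{itemize}

\subsection{Related work}

\citet{KLMY19} study two players who aim at excess risk $\eps$. They give a protocol transmitting about $\eps^{-2+2/(d+1)}$ examples for classes of VC dimension $d$, which is $1/\eps$ for thresholds. They also prove a lower bound of order $1/\eps$, up to logarithmic factors, for singletons. Our bound $\Omega(\s)$ is their reduction applied to an arbitrary star. The new parts of this paper are the upper bound and the lower bound $\Omega(\gamma)$.

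\paragraph{Relations to \citep{PZ21}.}
We take the design of our protocol from this work: shrink a set of candidates, work only on its disagreement set, and stop once the data certify that the excess risk is not positive. That paper builds on \citep{BZ21,Aud07}, and it also uses abstention as an intermediate step towards a binary classifier. Its stopping rule is based on the empirical diameter of the candidates. Ours is based on the value of a linear program, whose dual solution tells the players how to replace the abstentions.

\paragraph{Relations to factorization norms.}
The norm $\gamma_2$ is a standard tool in communication complexity \citep{LS09,LSS08} and in private estimation of linear queries \citep{ENU20}. We combine it with $\ell_1$-minimization, as in compressed sensing, and with Maurey's sampling argument \citep{Pis81}. The layering used to bound $\gamma$ through $\s$ is adapted from the work of \citet{Atm22} on bipartite graphs without large induced matchings and their complements. We include a complete proof.

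\paragraph{Relations to information complexity.}
The proof of the bound $\Omega(\gamma)$ moves both inputs together and then applies the Pythagorean inequality for transcripts, as in the lower bound of \citet{BJKS04} for the $\ell_\infty$ distance. Their direct sum argument is replaced by a bound on the Fisher information of a short message, in the spirit of \citet{BHO20}.

\section{Notation and Setup}\label{sec:setup}

Throughout, $C$ denotes a sufficiently large absolute constant and $\|\cdot\|$ is the Euclidean norm. Let $\X$ be a domain of size $n$, and let $\F\subseteq\{0,1\}^\X$ contain at least two classifiers. The $k\ge2$ players hold samples from $\X\times\{0,1\}$ of total size at most $m$, where $m\ge2$ is known. Examples may repeat or contradict each other.

Let $\xi_i(x)$ be the number of examples $(x,1)$ minus the number of examples $(x,0)$ held by player $i$. Put $\xi=\sum_i\xi_i$, so that $\|\xi\|_1\le m$, and write $\xi(g)=\sum_x\xi(x)g(x)$. A function defined on a subset of $\X$ is extended by zero. The number of mistakes of $g:\X\to\{0,1\}$ is
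\[
\err(g)=\err(0)-\xi(g).
\]
Fix a maximizer $f^*$ of $\xi(f)$ over $\F$. Then $\OPT=\err(f^*)$, and the task is to find $\widehat f:\X\to\{0,1\}$ with $\xi(\widehat f)\ge\xi(f^*)$.

As in \citep{FMM22}, the players exchange messages with a center that has no input. We allow public random coins. The output is a function of the messages and the coins, and the cost is the worst-case number of bits. A protocol \emph{learns} $\F$ if, for every input, $\err(\widehat f)\le\OPT$ with probability at least $2/3$.

A \emph{query} is the computation of $\xi(u)$ for a publicly known integer-valued function $u$ bounded by a fixed polynomial in $nm$. Each player sends $\xi_i(u)$ and the center returns the sum, at a cost of $O(k\log(nm))$ bits. Our protocol communicates only through queries.

For $V\subseteq\F$, the disagreement set $\dis(V)$ consists of the points at which two members of $V$ differ. The \emph{star number} $\s$ of a class, on a finite or infinite domain, is the supremum of those $l$ for which there are classifiers $f_0,\dots,f_l$ and points $x_1,\dots,x_l$ with
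\[
f_i(x_j)\ne f_0(x_j)\iff i=j\qquad(1\le i,j\le l).
\]
The VC dimension is at most $\s$.

For a real matrix $T$, let $\gamma_2(T)$ be the minimum of $\max_i\|a_i\|\cdot\max_j\|b_j\|$ over all factorizations $T_{ij}=\langle a_i,b_j\rangle$. We write $\gamma$ for the $\gamma_2$ norm of $(f(x))_{f\in\F,x\in\X}$, so that $1\le\gamma\le\sqrt n$. Fix public vectors in $\R^n$ with
\[
f(x)=\langle a_f,b_x\rangle,\qquad\|a_f\|\le\gamma,\qquad\|b_x\|\le1 .
\]

\section{Distributed learning through abstention}\label{sec:upper}

We begin with the upper bound, which holds for all samples.

\begin{Theorem}\label{thm:upper}
Fix $\delta\in(0,1/3]$. Algorithm~\ref{alg:main} communicates
\[
O\left(k\,\s\,\gamma\,\log^2(nm)\log\frac{nm|\F|}{\delta}\right)
\]
bits and returns a classifier $\widehat f$ such that $\err(\widehat f)\le\OPT$ with probability at least $1-\delta$.
\end{Theorem}

Appendix~\ref{app:upper} contains the proof. The protocol uses the parameters
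\[
r=\lceil(\s+1)\gamma\rceil,\quad J=\lfloor\log_2m\rfloor+1,\quad K=\left\lceil Cr\log\frac{n|\F|J}{\delta}\right\rceil,\quad\eta=\frac1{16mnr}.
\]
All ties are broken by a fixed public rule.

\begin{tcolorbox}[breakable]
\begin{myalgorithm}\label{alg:main}
Let $V_1=\F$. For $j=1,\dots,J$, put $t_j=2^{1-j}m$ and $D=\dis(V_j)$, and do the following.
\begin{enumerate}
\item Pick $f_0\in V_j$. Pick an inclusion-minimal family $f_1,\dots,f_l\in V_j$ such that the sets $S_i=\{x:f_i(x)\ne f_0(x)\}$ cover $D$.
\item Let $g_i$ be $f_0$ with its values flipped on $S_i\cap(S_1\cup\dots\cup S_{i-1})$. Query $\xi(f_0)$ and all $\xi(g_i)$. If $\xi(g_i)\ge\xi(f_0)+t_j$ for some $i$, \textbf{return} $g_i$.
\item Run Algorithm~\ref{alg:sketch} on $D$ to obtain $\zeta$, $q$ and $\widehat\xi$.
\item Let the \emph{mid-point} $h$ equal $1/2$ on $D$ and $f_0$ elsewhere. If $\|\zeta\|_1\ge2(\s+1)t_j$, round $h+q/2$ to a classifier by Lemma~\ref{lem:round} and \textbf{return} it.
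\item Set $V_{j+1}=\{f\in V_j:\widehat\xi(f)\ge\max_{g\in V_j}\widehat\xi(g)-t_j/4\}$.
\end{enumerate}
If the loop ends, \textbf{return} any element of $V_{J+1}$.
\end{myalgorithm}
\end{tcolorbox}

The members of $V_j$ are within $t_j$ mistakes of the optimum. The mid-point abstains wherever they disagree and pays $1/2$ for each example there. The disagreement set is a union of at most $\s$ pairwise disagreement sets. Consequently, unless Step 2 already succeeds, the mid-point is within $(\s+1)t_j$ of the optimum. Any rule for filling in the abstentions that beats random guessing by this amount finishes the task.

\subsection{Strategy of the proof and the sketching step}

The following subroutine either finds such a rule or compares all the candidates accurately.

\begin{tcolorbox}[breakable]
\begin{myalgorithm}[Sketching a set $D\subseteq\X$]\label{alg:sketch}
\hfill
\begin{enumerate}
\item Draw fresh public $K\times n$ matrices $\Phi,\Psi$ with independent uniform entries $\pm1/\sqrt K$. Let $c_x$ and $c'_x$ be $\Phi b_x$ and $\Psi b_x$ with the coordinates rounded to the nearest multiples of $\eta/\sqrt K$.
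\item Using $2K$ queries, compute $y=\sum_{x\in D}\xi(x)c_x$ and $y'=\sum_{x\in D}\xi(x)c'_x$.
\item Let $\zeta\in\R^D$ minimize $\|\zeta\|_1$ subject to $\sum_{x\in D}\zeta(x)c_x=y$.
\item Let $v\in\R^K$ maximize $\langle v,y\rangle$ subject to $|\langle v,c_x\rangle|\le1$ for $x\in D$. Put $q(x)=\langle v,c_x\rangle$ on $D$.
\item For $f\in\F$, put $\widehat\xi(f)=\zeta(f)+\big\langle\Psi a_f,\ y'-\sum_{x\in D}\zeta(x)\Psi b_x\big\rangle$.
\end{enumerate}
\end{myalgorithm}
\end{tcolorbox}

\begin{Theorem}\label{thm:dichotomy}
Fix $D\subseteq\X$ and $\tau\ge1$. Algorithm~\ref{alg:sketch} always satisfies $|q|\le1$ and
\begin{equation}\label{eq:win}
\xi(q)=\|\zeta\|_1 .
\end{equation}
With probability at least $1-\delta/J$, either $\|\zeta\|_1\ge\tau$, or
\begin{equation}\label{eq:estimate}
|\widehat\xi(f)-\xi(f\Ind_D)|\le\frac{\gamma\tau}{32r}+\frac1{16}\qquad\text{for all }f\in\F .
\end{equation}
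\end{Theorem}

Suppose that $m_D$ examples fall in $D$. By \eqref{eq:win}, predicting $1$ with probability $(1+q(x))/2$ on $D$ costs as much as abstaining at the price $1/2-p$, where $p=\|\zeta\|_1/(2m_D)$. In \citep{PZ21} the discount $p$ is part of the model, whereas here the players read it off the messages. A large discount makes the excess risk nonpositive. A small one certifies that $\xi$ on $D$ is close, in the geometry of the factorization, to the known vector $\zeta$. The second sketch then has to estimate only a small residual. This is why the error in \eqref{eq:estimate} scales with $\tau$ and not with $m_D$. We prove the theorem in Appendix~\ref{app:dichotomy}.

\begin{Remark}
The protocol depends on the input only through $\xi_1,\dots,\xi_k$, which take at most $(2m+1)^{nk}$ values. By the argument of \citet{New91}, for constant $\delta$ the public coins can be replaced by a seed of $O(\log(nmk))$ bits sent by the center. Our results concern communication only: the local computations handle all of $\X$ and $\F$.
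\end{Remark}

\subsection{Necessity of both parameters}\label{sec:lower}

An improper protocol may use the sample in ways that have nothing to do with $\F$. The next result shows that this cannot remove either parameter from Theorem~\ref{thm:upper}.

\begin{Theorem}\label{thm:lower}
Let $m\ge62n^4$. Every protocol that learns $\F$ communicates $\Omega(\s+\gamma)$ bits. The bound $\Omega(\s)$ holds already for $m\ge2\s$.
\end{Theorem}

The proof is given in Appendix~\ref{app:lower}. For the second term, we hide a good classifier in Gaussian noise. A protocol with $c$ bits gains only $O(\sqrt c)$ from the noise, and it cannot detect a hidden classifier whose advantage is a small multiple of $\gamma/\sqrt c$.

\section{Exponential savings and the star number}\label{sec:char}

It remains to control $\gamma$ when the star number is bounded and the domain grows.

\begin{Proposition}\label{prop:gamma}
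Every class on $n$ points with star number at most $\s$ satisfies
\[
\gamma\le(9\s+9)^{\s+1}\big(\lceil\log_2n\rceil+1\big).
\]
\end{Proposition}

This is proved in Appendix~\ref{app:gamma}. Following \citet[Definition 2.1]{FMM22}, we now fix a class $\Hc$ on an arbitrary universe and consider its restrictions to finite, publicly known domains.

\begin{Theorem}\label{thm:char}
Let $\Hc$ have star number $\s$.
\begin{enumerate}
\item If $\s<\infty$, the restriction of $\Hc$ to any domain of size $n$ can be learned with
\[
O\big((9\s+9)^{\s+3}\,k\log^4(nm)\big)
\]
bits, whatever the value of $\OPT$.
\item If $\s=\infty$, then for every $n$ there is a domain of size $n$ on which learning $\Hc$ takes $\Omega(n)$ bits, even for $k=2$ and $m=2n$.
\end{enumerate}
\end{Theorem}

\begin{proof}
A restriction $\F$ has star number and VC dimension at most $\s$, so $|\F|\le(n+1)^{\s}$ by Sauer's lemma. If $|\F|=1$, there is nothing to do. Otherwise combine Theorem~\ref{thm:upper} with Proposition~\ref{prop:gamma}. For the second claim, apply Theorem~\ref{thm:lower} to the points of a star of size $n$.
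\end{proof}

The output is determined by a short transcript, so it generalizes. This gives the same dichotomy in the statistical model of \citet{BBFM12}. There, player $i$ draws examples from a distribution $P_i$, and $R(g)=\Pr(g(X)\ne Y)$ is computed under $\frac1k\sum_iP_i$.

\begin{Corollary}\label{cor:pac}
Let $\eps,\delta\in(0,1/3]$. If $\s<\infty$, then for all distributions on a domain of size $n$,
\[
O_{\s}\left(k\log^4\frac{nk}{\eps\delta}\right)
\]
bits suffice to ensure $R(\widehat f)-\min_{f\in\Hc}R(f)\le\eps$ with probability at least $1-\delta$. If $\s=\infty$, then $\Omega(1/\eps)$ bits are necessary on some domain of size at most $1/\eps$.
\end{Corollary}

\begin{proof}
Each player draws $m/k$ examples, and they run Algorithm~\ref{alg:main} with $\delta/2$ in place of $\delta$. Its cost is $c=O_{\s}(k\log^4(nm/\delta))$. Given the coins, there are at most $2^c$ possible outputs. Suppose that $m\ge C(c+\log(1/\delta))/\eps^2$. By Hoeffding's inequality and the union bound, with probability at least $1-\delta/2$ the empirical risks of all these outputs, and of a minimizer of $R$ in $\Hc$, are within $\eps/2$ of their means. For fixed $\s$, the condition on $m$ holds with $m$ polynomial in $nk/(\eps\delta)$. The lower bound is shown in Step 1 of Appendix~\ref{app:lower}.
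\end{proof}

\begin{Remark}
The dependence on $\s$ in Theorem~\ref{thm:char} cannot be polynomial. The linear functions on $\mathbb F_2^{l}$ have star number $l$, since the points of a star are linearly independent. Their matrix is $(\mathbf 1\mathbf 1^\top-H)/2$, where $H$ is a Hadamard matrix, and $\gamma_2(H)\ge2^{l/2}$ by \eqref{eq:dual} below. Theorem~\ref{thm:lower} thus gives $\Omega(2^{l/2})$ bits, while $\log(nm)=O(l)$.
\end{Remark}

\begin{Remark}
Already for thresholds, an efficient protocol must be improper, by Example~\ref{ex:thr}. It must also be randomized. Let $\xi_1=u$ and $\xi_2=-u'$ with $u,u'\in\{0,1\}^n$. If a deterministic protocol has the same transcript on $(u,u)$ and $(u',u')$, then it has the same output on $(u,u')$ and $(u',u)$. Correctness on these two inputs gives $\max_f(u-u')(f)\le\min_f(u-u')(f)$, and hence $u=u'$. Such a protocol has at least $2^n$ transcripts.
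\end{Remark}

\appendix

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{app:dichotomy}

The program in Step 3 of Algorithm~\ref{alg:sketch} is feasible, because the restriction of $\xi$ to $D$ satisfies its constraint. In particular, $\|\zeta\|_1\le m$. The program in Step 4 is its dual, so $\xi(q)=\langle v,y\rangle=\|\zeta\|_1$. This is \eqref{eq:win}.

For $u\in\R^D$ write $Bu=\sum_{x\in D}u(x)b_x$. Put $z=\sum_{x\in D}\xi(x)b_x$ and $e=z-B\zeta$. Then
\begin{equation}\label{eq:split}
\xi(f\Ind_D)=\langle a_f,z\rangle=\zeta(f)+\langle a_f,e\rangle .
\end{equation}

\medskip\noindent\textbf{Step 1.} We bound $\|e\|$. Let $\mathcal N$ be the set of vectors $\frac\tau r(Z_1+\dots+Z_r)$, where each $Z_i$ is zero or a signed standard basis vector of $\R^D$. This set does not depend on $\Phi$, and $|\mathcal N|\le(2n+1)^r$. By Lemma~\ref{lem:jl}, with probability at least $1-\delta/(2J)$,
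\[
\|\Phi b_x\|^2\le2\quad(x\in D),\qquad\|z-Bu\|^2\le2\|\Phi(z-Bu)\|^2\quad(u\in\mathcal N).
\]
Suppose that this event holds and that $\|\zeta\|_1<\tau$. Draw the $Z_i$ independently with mean $\zeta/\tau$. The resulting random $u\in\mathcal N$ satisfies
\[
\E\|B(\zeta-u)\|^2+\E\|\Phi B(\zeta-u)\|^2\le3\tau^2/r .
\]
Fix $u\in\mathcal N$ for which both norms are at most $\tau\sqrt{3/r}$. Since $\sum_{x\in D}(\xi(x)-\zeta(x))c_x=0$ and $\|c_x-\Phi b_x\|\le\eta$, we have $\|\Phi e\|\le2m\eta\le1/(8r)$. Therefore
\[
\|e\|\le\|z-Bu\|+\tau\sqrt{\tfrac3r}\le\sqrt2\left(\frac1{8r}+\tau\sqrt{\tfrac3r}\right)+\tau\sqrt{\tfrac3r}\le\frac{5\tau}{\sqrt r}.
\]

\medskip\noindent\textbf{Step 2.} The vector $e$ is independent of $\Psi$. Apply Lemma~\ref{lem:jl} with $\kappa=1/(160\sqrt r)$, conditionally on $\Phi$. Outside an event of probability $\delta/(2J)$, for all $f\in\F$,
\[
|\langle\Psi a_f,\Psi e\rangle-\langle a_f,e\rangle|\le\kappa\gamma\|e\|\le\frac{\gamma\tau}{32r}.
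\]
The vector $y'-\Psi B\zeta$ is within $m\eta$ of $\Psi e$, and $\|\Psi a_f\|\le\sqrt n\,\gamma\le n$ for every $\Psi$. Rounding thus changes the estimate by at most $mn\eta\le1/16$. Together with \eqref{eq:split}, this proves \eqref{eq:estimate}. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

In iteration $j$, apply Theorem~\ref{thm:dichotomy} with $\tau=2(\s+1)t_j$, conditionally on the earlier iterations. Note that $t_j\ge1$ for $j\le J$. With probability at least $1-\delta$, its conclusion holds in every iteration that is executed. We work on this event and show that, for every $j\le J+1$ that is reached,
\begin{equation}\label{eq:inv}
f^*\in V_j\quad\text{and}\quad\xi(f)\ge\xi(f^*)-t_j\ \text{ for all }f\in V_j .
\end{equation}
For $j=1$ this follows from $\|\xi\|_1\le m$. Assume \eqref{eq:inv} for some $j\le J$, and write $t=t_j$.

\medskip\noindent\textbf{Step 1.} We check that an early output is correct. If $g_i$ is returned, then $\xi(g_i)\ge\xi(f_0)+t\ge\xi(f^*)$.

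Suppose that no $g_i$ is returned. By minimality, each $S_i$ contains a point that belongs to no other set of the cover. These points form a star centered at $f_0$, so $l\le\s$. Flipping $f_0$ on a set $S$ changes $\xi(f_0)$ by
\[
\Delta(S)=\sum_{x\in S}\xi(x)(1-2f_0(x)),
\]
which is additive in $S$. Let $S_i'=S_i\cap(S_1\cup\dots\cup S_{i-1})$. We have $\Delta(S_i)=\xi(f_i)-\xi(f_0)\ge-t$ by \eqref{eq:inv}, and $\Delta(S_i')<t$ because $g_i$ was not returned. The sets $S_i\setminus S_i'$ partition $D$, so $\Delta(D)\ge-2\s t$. Hence
\[
\xi(h)=\xi(f_0)+\Delta(D)/2\ge\xi(f^*)-(\s+1)t .
\]
The function $h+q/2$ takes values in $[0,1]$. If $\|\zeta\|_1\ge2(\s+1)t$, then \eqref{eq:win} gives $\xi(h+q/2)\ge\xi(f^*)$. Lemma~\ref{lem:round} returns $\widehat f$ with $\xi(\widehat f)>\xi(f^*)-1$. Both values are integers, so $\xi(\widehat f)\ge\xi(f^*)$.

\medskip\noindent\textbf{Step 2.} If the iteration produces no output, then \eqref{eq:estimate} holds, and its right-hand side is at most $t/16+1/16\le t/8$. The members of $V_j$ agree outside $D$. Therefore $\widehat\xi(f)-\widehat\xi(g)$ is within $t/4$ of $\xi(f)-\xi(g)$ for all $f,g\in V_j$. It follows that $f^*\in V_{j+1}$ and that every $f\in V_{j+1}$ has $\xi(f)\ge\xi(f^*)-t/2$. This is \eqref{eq:inv} for $j+1$. Since $t_{J+1}=2^{-J}m<1$, all members of $V_{J+1}$ are optimal.

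\medskip\noindent\textbf{Step 3.} For every outcome of the coins, the protocol makes at most $J(2K+\s+1)+O(\log m)$ queries. In units of $\eta/\sqrt K$, the coordinates of $c_x$ and $c'_x$ are integers of absolute value at most $\sqrt n/\eta+1$. This is polynomial in $nm$, because $\s\le n$ and $\gamma\le\sqrt n$. Each query therefore costs $O(k\log(nm))$ bits, and the stated bound follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We give empty samples to all players except two, Alice and Bob. Let the protocol use at most $c$ bits. We have $c\ge1$, because for $x\in\dis(\F)$ the one-point samples $(x,0)$ and $(x,1)$ have no common correct output.

\medskip\noindent\textbf{Step 1.} Take a star $f_0,\dots,f_l$, $x_1,\dots,x_l$, where $l\le\s$. Alice and Bob hold subsets of $\{1,\dots,l\}$. Each labels $x_i$ by $1-f_0(x_i)$ if $i$ is in their set, and by $f_0(x_i)$ otherwise. If the sets are disjoint, no classifier makes fewer mistakes than $f_0$. If they share $i$, then $f_i$ makes two mistakes fewer. Comparing $\err(\widehat f)$ with $\err(f_0)$ takes $O(\log(2l))$ more bits and decides disjointness, whose randomized complexity is $\Omega(l)$ \citep{KS92}. Taking $l=\s$ gives $c=\Omega(\s)$.

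If $P_1,P_2$ are uniform on these two samples, the gap in risk is $1/l$. The same reduction then applies to every $\eps<1/l$, which gives the lower bound in Corollary~\ref{cor:pac}.

\medskip\noindent\textbf{Step 2.} We construct the inputs for the bound $\Omega(\gamma)$. Let $\alpha,\beta,O$ attain the maximum in \eqref{eq:dual} for the matrix of $\F$, and let $O_f$ denote a row of $O$. For a classifier $g$, write $\beta g$ for the vector $(\beta_xg(x))_x$, whose norm is at most one. Maximality in $\alpha$ and the equality case of the Cauchy--Schwarz inequality give $\langle\beta f,O_f\rangle=\gamma\alpha_f$ for all $f\in\F$.

Let $\lambda=1/(25\sqrt c)$. Draw $f$ with probability $\alpha_f^2$ and set $\theta=\lambda O_f/\alpha_f$. Then
\begin{equation}\label{eq:theta}
\langle\beta f,\theta\rangle=\lambda\gamma,\qquad\E\,\theta\theta^\top\preceq\lambda^2O^\top O\preceq\lambda^2I .
\end{equation}
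Replace $\theta$ by zero if $\|\theta\|>10\sqrt n$. This happens with probability at most $0.01$, and it preserves the second relation in \eqref{eq:theta}.

Let $\rho=10n^{3/2}$. Independently, draw $w$ uniformly from $[-\rho,\rho]^n$ and draw standard Gaussian vectors $G,G'\in\R^n$. Alice receives $U=w+\theta+G$, and Bob receives $U'=w+G'$. They clip their coordinates to $[-3\rho,3\rho]$. By Markov's inequality for $\|G\|^2+\|G'\|^2$, clipping has an effect with probability at most $0.02$. They then let $\xi_1(x)$ and $\xi_2(x)$ be the integers nearest to $n\beta_xU_x$ and $-n\beta_xU'_x$. Player $i$ holds $|\xi_i(x)|$ copies of $x$, labeled according to the sign. The total size is at most $62n^4$. When clipping has no effect, every classifier $g$ satisfies
\begin{equation}\label{eq:discrete}
|\xi(g)/n-\langle\beta g,\theta+G-G'\rangle|\le1 .
\end{equation}
By averaging, fix the coins so that the protocol succeeds with probability at least $2/3$ on this distribution. The transcript $\pi$ is now a function of $(U,U')$ with at most $2^c$ values, and it determines $\widehat f$.

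\medskip\noindent\textbf{Step 3.} We show that $\pi$ is almost independent of $\theta$. Let $P_{u,v}$ be the law of $\pi$ when the players receive $u+G$ and $v+G'$. Write $H^2(P,Q)=\sum_\pi(\sqrt{P(\pi)}-\sqrt{Q(\pi)})^2$, so that the total variation distance is at most $H$.

The inputs producing a given transcript form a product set. Hence $P_{u,v}(\pi)=A_u(\pi)B_v(\pi)$ with nonnegative factors, and
\[
\sum_\pi\sqrt{A_uA_vB_uB_v}\le\frac12\sum_\pi\sqrt{A_uA_v}\,(B_u+B_v)\le\frac12\sum_\pi\sqrt{P_{u,u}P_{v,u}}+\frac12 .
\]
Equivalently,
\begin{equation}\label{eq:pyth}
H^2(P_{u,u},P_{v,u})\le2H^2(P_{u,u},P_{v,v}).
\end{equation}

A transcript of probability zero under one $P_{u,v}$ has probability zero under all of them, and we discard such transcripts. Differentiating the Gaussian density gives
\[
\sigma_u(\pi):=\nabla_u\log P_{u,u}(\pi)=\E[G+G'\mid\pi],
\]
where the players receive $u+G$ and $u+G'$. By Jensen's inequality, for every $a\in\R^n$,
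\[
e^{\langle a,\sigma_u(\pi)\rangle}\le\E\big[e^{\langle a,G+G'\rangle}\mid\pi\big]\le e^{\|a\|^2}/P_{u,u}(\pi).
\]
Taking $a=\sigma_u(\pi)/2$ yields $\|\sigma_u(\pi)\|^2\le4\ln(1/P_{u,u}(\pi))$. The entropy of $\pi$ is at most $c\ln2$. Thus the Fisher information matrix $\mathcal I(u)=\sum_\pi P_{u,u}(\pi)\sigma_u(\pi)\sigma_u(\pi)^\top$ has trace at most $3c$ for every $u$.

Integrating the derivative of $\sqrt{P_{u,u}}$ along a segment and using \eqref{eq:pyth}, we obtain
\[
H^2(P_{w,w},P_{w+\theta,w})\le\frac12\int_0^1\theta^\top\mathcal I(w+t\theta)\,\theta\,dt .
\]
Let $w'$ be independent of $\theta$ and uniform on $[-\rho-10\sqrt n,\rho+10\sqrt n]^n$. Given $\theta$, the density of $w+t\theta$ is at most $(1+1/n)^n\le3$ times that of $w'$. By \eqref{eq:theta},
\[
\E H^2(P_{w,w},P_{w+\theta,w})\le\tfrac32\,\E\,\theta^\top\mathcal I(w')\theta\le\tfrac92\lambda^2c<0.01 .
\]
The joint law of $(\theta,\pi)$ is therefore within total variation $0.1$ of a law under which $\theta$ has the same marginal and $\pi$ is independent of $\theta$. Under the latter law, $\E\langle\beta\widehat f,\theta\rangle^2\le\lambda^2\le0.01$. Hence
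\begin{equation}\label{eq:blind}
\Pr\big(\langle\beta\widehat f,\theta\rangle>1\big)\le0.11 .
\end{equation}

\medskip\noindent\textbf{Step 4.} Given $f$, for each possible output $g$ the variable $\langle\beta g-\beta f,G-G'\rangle$ is a centered Gaussian of variance at most $2$. With probability at least $1-2^ce^{-c-5}\ge0.99$, all these variables are at most $2\sqrt{c+5}$.

The failure of the protocol and all the exceptional events above have total probability at most $1/3+0.01+0.02+0.11+0.01<1$. Outside them, $\xi(\widehat f)\ge\xi(f)$, and \eqref{eq:theta}, \eqref{eq:discrete} and \eqref{eq:blind} give
\[
\lambda\gamma\le\langle\beta\widehat f,\theta\rangle+\langle\beta\widehat f-\beta f,G-G'\rangle+2\le3+2\sqrt{c+5}\le8\sqrt c .
\]
We conclude that $c\ge\gamma/200$. \qed

\section{Proof of Proposition~\ref{prop:gamma}}\label{app:gamma}

For a $0/1$ matrix $T$, let $a(T)$ be the largest order of a submatrix that equals the identity up to a permutation of rows. Let $b(T)$ be the same quantity for the complement of $T$. Such a submatrix of order $l$ gives a star of size $l-1$: delete one column and use the corresponding row as the center. Hence $a(T),b(T)\le\s+1$ for every submatrix $T$ of the class.

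Put $\Lambda=\lceil\log_2n\rceil+1$ and $\Gamma_\ell=(3\sqrt{\s+1})^\ell\Lambda$. We show by induction that $a(T)+b(T)\le\ell$ implies $\gamma_2(T)\le\Gamma_\ell$. The proposition is the case $\ell=2\s+2$. For $\ell=0$ the matrix has no entries, so let $\ell\ge1$.

\medskip\noindent\textbf{Step 1.} We form disjoint layers of rows $A_1,A_2,\dots$ and of columns $B_1,B_2,\dots$, with $B_0=\emptyset$. Rows and columns not yet placed are called \emph{free}. While free rows remain, let $A_i$ consist of the free rows that have a zero in $B_{i-1}$. If there are none, call $i$ a \emph{restart}, and let $A_i$ be a single free row whose set of ones among the free columns is inclusion-minimal. Let $B_i$ consist of the free columns in which some row of $A_i$ has a one.

A row of $A_i$ vanishes outside $B_1\cup\dots\cup B_i$. It equals one on $B_j$ for $j\le i-2$, since it was not placed in $A_{j+1}$. Thus $T=T_0+T_1+T_2$, where $T_0$ is the indicator of $\bigcup_{j\le i-2}A_i\times B_j$, the matrix $T_1$ retains the blocks $A_i\times B_i$, and $T_2$ retains the blocks $A_{i+1}\times B_i$. The rows of $T_0$ are nested, and $T_1,T_2$ are block diagonal.

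\medskip\noindent\textbf{Step 2.} A block whose row layer is a restart has one row, so its norm is at most one. We split every other block, by rows or by columns, into at most $\s+1$ pieces with $a+b\le\ell-1$.

\emph{The block $A_i\times B_i$, where $i$ is not a restart.} Take a minimal $W\subseteq B_{i-1}$ in which every row of $A_i$ has a zero. Minimality produces the complement of an identity of order $|W|$, so $|W|\le\s+1$. Assign each row to some $x\in W$ where it vanishes. There is $g\in A_{i-1}$ with $g(x)=1$, and $g$ vanishes on $B_i$. The row $g$ and the column $x$ extend any identity in the piece assigned to $x$. Hence this piece has a smaller value of $a$ than $T$.

\emph{The block $A_{i+1}\times B_i$, where neither $i$ nor $i+1$ is a restart.} Take a minimal $W\subseteq A_i$ whose ones cover $B_i$. Minimality produces an identity of order $|W|$, so $|W|\le\s+1$. Assign each column to some $g\in W$ that equals one there. There is $x\in B_{i-1}$ with $g(x)=0$, and all rows of $A_{i+1}$ equal one at $x$. Thus $g$ and $x$ extend any complement of an identity in the piece assigned to $g$, and this piece has a smaller value of $b$.

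\emph{The block $A_{i+1}\times B_i$, where $i$ is a restart and $i+1$ is not.} Here $A_i=\{g\}$ and $g=1$ on $B_i$. Each row of $A_{i+1}$ has a zero in $B_i$. By the choice of $g$, it also has a one outside $B_1\cup\dots\cup B_i$, where $g$ vanishes. Take a minimal set $W$ of columns outside $B_1\cup\dots\cup B_i$ in which every row of $A_{i+1}$ has a one. As before, $|W|\le\s+1$. Assign each row to some $x\in W$ where it equals one. Again $g$ and $x$ extend any complement of an identity in the piece assigned to $x$.

\medskip\noindent\textbf{Step 3.} By the induction hypothesis and Lemma~\ref{lem:gamma}, each block has norm at most $\sqrt{\s+1}\,\Gamma_{\ell-1}$. The same lemma gives
\[
\gamma_2(T)\le\Lambda+2\sqrt{\s+1}\,\Gamma_{\ell-1}\le\Gamma_\ell ,
\]
which completes the induction. \qed

\section{Auxiliary results}

We use the Johnson--Lindenstrauss lemma for random signs \citep{Ach03}. The statement for inner products follows from the one for norms by polarization.

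\begin{Lemma}\label{lem:jl}
Fix $N$ pairs of vectors $(u,v)$ in $\R^n$ and $\kappa,\delta'\in(0,1/2]$. Let $\Phi$ have $K\ge C\kappa^{-2}\log(2N/\delta')$ rows and independent uniform entries $\pm1/\sqrt K$. With probability at least $1-\delta'$, every pair satisfies $|\langle\Phi u,\Phi v\rangle-\langle u,v\rangle|\le\kappa\|u\|\|v\|$.
\end{Lemma}

The function $\gamma_2$ is a norm, and it has the following dual form \citep{LSS08}:
\begin{equation}\label{eq:dual}
\gamma_2(T)=\max\Big\{\sum_{i,j}\alpha_i\beta_jT_{ij}O_{ij}:\ \|\alpha\|=\|\beta\|=1,\ \|O\|_{\mathrm{op}}\le1\Big\}.
\end{equation}
We also need three standard properties.

\begin{Lemma}\label{lem:gamma}
\hfill
\begin{enumerate}
\item The $\gamma_2$ norm of a block diagonal matrix is at most the largest norm of a block.
\item If the rows, or the columns, are split into $l$ pieces of norm at most $\Gamma$, then the matrix has norm at most $\sqrt l\,\Gamma$.
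\item A $0/1$ matrix with nested rows and at most $n$ columns has norm at most $\lceil\log_2n\rceil+1$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For the first two claims, factor the pieces in mutually orthogonal subspaces, with column vectors of norm at most one. In the second claim, add up the $l$ vectors that belong to a shared row or column. For the third claim, order the columns so that the rows are prefixes, and let $\Lambda=\lceil\log_2n\rceil+1$. Each prefix is a disjoint union of at most $\Lambda$ dyadic intervals, and each column lies in at most $\Lambda$ such intervals. The corresponding incidence vectors form the required factorization.
\end{proof}

\begin{Lemma}\label{lem:round}
Given a public function $g:\X\to[0,1]$, the players can find a classifier $\widehat f$ with $\xi(\widehat f)>\xi(g)-1$ using $O(\log m)$ queries.
\end{Lemma}

\begin{proof}
Let $Q\in(m,2m]$ be a power of two, and let $g_u=\Ind[g\ge u/Q]$ for $u=1,\dots,Q$. The average of the $g_u$ is within $1/Q$ of $g$ at every point, so the average of $\xi(g_u)$ exceeds $\xi(g)-1$. Split the range of $u$ into halves, query $\xi(\sum_ug_u)$ on each half, and keep a half with the larger value. The average never decreases, and after $\log_2Q$ such steps a single classifier remains.
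\end{proof}

\end{document}
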